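# Capacity Bounded Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity bounded differential privacy protects individuals only against adversaries from a given function class. We ask which concept classes can be learned under this relaxation, and answer the question for polynomial adversaries of every degree, under the KL divergence and every Rényi divergence of order greater than one. A class is learnable against linear adversaries exactly when its Littlestone dimension is finite. It is learnable against adversaries of any degree $k\ge2$ exactly when it is learnable with pure differential privacy. Degrees above two still affect the sample complexity: at order infinity and privacy parameter $\epsilon$, thresholds on $2^L$ points have sample complexity $\Theta(\frac k\epsilon\log\frac{2L}k)$ for $2\le k\le L$. Finally, we give partial concept classes that can be learned against linear adversaries from a bounded number of examples, but need unboundedly many under approximate differential privacy.

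## 1 Introduction

Differential privacy limits what can be learned [13], and the limits are known. With pure privacy, a concept class is learnable if and only if its representation dimension is finite [4]. With approximate privacy, it is learnable if and only if its Littlestone dimension is finite [1, 6], which is a strictly weaker condition [11]. If the adversary sees only one prediction of the learned classifier, then finite VC dimension is enough [10].

Chaudhuri, Imola and Machanavajjhala [7] introduced *capacity bounded* differential privacy, in which the adversary sees the whole output but must process it with a function from a fixed class. Their main examples are linear functions and low-degree polynomials. They obtained improved privacy parameters for standard mechanisms, and suggested that the relaxation should allow more useful algorithms. To study generalization, they considered mechanisms that output a function $h$ and adversaries that include the evaluations $h\mapsto h(x)$. These ingredients suggest a basic question: *what can be learned privately when the adversary is a polynomial in the classifier's predictions?*

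Recent work has greatly sharpened the theory for unrestricted adversaries. Moran and Yan [18] learn Littlestone classes from a nearly linear number of examples, Dharangutte and Sanyal [9] characterize the approximately private sample complexity, and Moran, Shlimovich and Yan [17] show that the Littlestone characterization fails for partial concept classes. These results do not settle our question. Their lower bounds use arbitrary attacks, and their upper bounds have an additive slack $\delta$, which the capacity bounded definition does not allow. We know of no earlier characterization of learnability for linear or polynomial adversaries.

We show that the polynomial adversaries fall into exactly two levels. Linear adversaries admit the same classes as approximate privacy, and every higher degree admits the same classes as pure privacy. The choice of divergence makes no difference. The positive result for linear adversaries comes from a general transformation that removes $\delta$ at a cost independent of the domain. Known ways of purifying a mechanism against all adversaries [3, 14] need $\delta$ to be small in terms of the size of its range.

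We next show that the degree controls the number of examples. For thresholds on $N$ points, linear adversaries cost about $\log^*N$ examples and quadratic adversaries cost $\Theta(\log\log N)$. The cost then rises with the degree, at a rate that we determine up to constants, to the pure privacy value $\Theta(\log N)$.

We conclude by showing that for partial concept classes, linear adversaries permit learning that approximate privacy does not. Our lower bound for linear adversaries therefore cannot be obtained by a general reduction to approximate privacy.

## 2 Preliminaries

### 2.1 Privacy

Two datasets of length $n$ are *neighbors* if they differ in at most one entry. We write $M(S)$ for the output distribution of a mechanism $M$ on $S$. The mechanism is $(\epsilon,\delta)$-differentially private (DP) if $M(S')(E)\le e^\epsilon M(S)(E)+\delta$ for all neighbors $S,S'$ and events $E$. Privacy is *pure* if $\delta=0$.

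Capacity bounded privacy [7] instead requires an $\mathcal H$-restricted divergence between $M(S')$ and $M(S)$ to be at most $\epsilon$. When $\mathcal H$ is a vector space of bounded functions containing the constants, the definition takes the following form (see Appendix A).

**Definition 1.** A mechanism $M$ is *$(\alpha,\epsilon)$-private against $\mathcal H$* if, for all neighbors $S,S'$ and all $p\in\mathcal H$, the distributions $P=M(S')$ and $Q=M(S)$ satisfy
$$\mathbb E_P\,p\le\epsilon+\log\mathbb E_Q\,e^{p}\qquad(\alpha=1),$$
$$|\mathbb E_P\,p|^{\alpha'}\le e^\epsilon\,\mathbb E_Q|p|^{\alpha'}\qquad\Big(1<\alpha\le\infty,\ \ \alpha'=\tfrac{\alpha}{\alpha-1}\Big).$$

Order $1$ corresponds to the KL divergence. Order $\infty$ is the limiting case $\alpha'=1$, which is pure DP when $\mathcal H$ contains all bounded measurable functions.

### 2.2 Learning

Let $\mathcal X$ be a countable domain and $\Omega=\{-1,1\}^{\mathcal X}$ the set of classifiers. A *concept class* is a set $\mathcal C\subseteq\Omega$. A *learner* is a mechanism from $(\mathcal X\times\{-1,1\})^n$ to $\Omega$. It has *error $\beta$* on $\mathcal C$ if, for every $c\in\mathcal C$ and every distribution on $\mathcal X$, its output on $n$ independent examples labeled by $c$ mislabels a fresh example with probability at most $\beta$. The output need not lie in $\mathcal C$, and privacy is required on all datasets.

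The *Littlestone dimension* of $\mathcal C$ is the largest depth of a complete binary tree, with points at its internal nodes and labels $\pm1$ on the two edges below each, in which every branch is consistent with some concept.

## 3 Learning against Polynomial Adversaries

Let $\mathit{poly}_k$ be the space of real polynomials of degree at most $k$ in finitely many of the predictions $h(x)$, and let $\mathit{lin}=\mathit{poly}_1$. A linear adversary can compute the accuracy of $h$ on any weighted test set, however large. A quadratic adversary can also multiply two such scores.

**Definition 2.** A class is *learnable against $\mathcal H$ at order $\alpha$* if, for all $\epsilon,\beta>0$, it has a learner with error $\beta$ that is $(\alpha,\epsilon)$-private against $\mathcal H$.

Two lemmas let us treat all orders together. The first serves our upper bounds and the second our lower bounds. Their proofs are in Appendix A.

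**Definition 3.** A mechanism $M$ is *strongly $\epsilon$-private against $\mathcal H$* if for all neighbors $S,S'$ there is a probability measure $W\le e^\epsilon M(S)$ with $\mathbb E_W\,p=\mathbb E_{M(S')}\,p$ for all $p\in\mathcal H$. We call $W$ a *witness*.

**Lemma 1.** *Strong $\epsilon$-privacy against $\mathcal H$ implies $(\alpha,\epsilon)$-privacy against $\mathcal H$ for every $\alpha\in[1,\infty]$.*

**Lemma 2.** *Let $M$ be $(\alpha,\epsilon)$-private against $\mathcal H$. For each $\eta\in(0,1]$ there is $K(\eta)\le\exp(O_{\alpha,\epsilon}(1/\eta))$ such that, for all neighbors $S,S'$ and all $p\in\mathcal H$ with $|p|\le1$,*
$$|\mathbb E_{M(S')}\,p|\le\eta+K(\eta)\,\mathbb E_{M(S)}|p|.$$

## 4 Learnability

We now characterize the learnable classes. The proofs are in Appendix B.

**Linear Adversaries.** Against linear adversaries, the slack $\delta$ can be removed almost for free.

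**Theorem 1 (Removing $\delta$).** *Let $0<\epsilon\le1$, and let $M$ be an $(\epsilon,\delta)$-DP learner on $n$ examples. There is a learner $M'$ that is strongly $2\epsilon$-private against $\mathit{lin}$ and satisfies $\mathrm{TV}(M'(S),M(S))\le23n\delta/\epsilon$ for every $S$.*

The difficulty is that a dataset may have infinitely many neighbors, each leaking a different output with probability $\delta$. We first trim the mechanism so that a single measure of small mass covers all of these leaks. We then occasionally draw a classifier from that measure and multiply it by a random sign. This step has mean zero, so it can depend on the data without affecting the expectation of any linear adversary.

**Theorem 2 (Linear Adversaries).** *Let $\alpha\in[1,\infty]$. A concept class is learnable against $\mathit{lin}$ at order $\alpha$ if and only if its Littlestone dimension $d$ is finite. More precisely:*

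1. *For $d\ge1$ and $\epsilon,\beta\in(0,1]$, there is a learner with error $\beta$ that is strongly $\epsilon$-private against $\mathit{lin}$ and uses $O\big(\frac d{\beta\epsilon}\log\frac{2d}{\beta\epsilon}\big)$ examples.*
2. *For fixed $\alpha$ and $\epsilon$, every learner with error $1/4$ that is $(\alpha,\epsilon)$-private against $\mathit{lin}$ uses at least $(1-o(1))\log^*d$ examples as $d\to\infty$.*

The first part combines Theorem 1 with the learner of [18]. The second uses the Ramsey argument of Alon, Livni, Malliaris and Moran [1], and replaces their final attack with a linear one built from the Hilbert matrix. That matrix also underlies the known bounds on the margin of thresholds [12].

**Higher Degrees.** Quadratic adversaries already rule out every class that arbitrary adversaries rule out.

**Theorem 3 (Collapse at Degree Two).** *Let $k\ge2$ and $\alpha\in[1,\infty]$. A concept class is learnable against $\mathit{poly}_k$ at order $\alpha$ if and only if it is learnable with pure DP.*

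The squared correlation between the output and the target is a nonnegative quadratic, and for nonnegative functions privacy can be chained across all $n$ examples. This forces the class to embed in a Hilbert space with a positive margin.

The two levels are different. Lines in $\mathbb F_q^2$, for prime $q$, have Littlestone dimension two and need $\Omega(\log q)$ examples under pure DP [11]. Their disjoint union over all $q$ is therefore learnable against linear adversaries and not against quadratic ones.

## 5 Sample Complexity

We next ask how the number of examples grows with the degree. Let $n_k(\mathcal C,\epsilon)$ be the least sample size of a learner with error $1/4$ that is $(\infty,\epsilon)$-private against $\mathit{poly}_k$. The proofs for this section are in Appendix C.

**Theorem 4.** *If $\mathcal C$ has Littlestone dimension at least $d$, then for every integer $1\le r\le k/2$,*
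$$n_k(\mathcal C,\epsilon)\ge\frac r\epsilon\log\frac d{4r}.$$

Thus the $\Omega(d/\epsilon)$ bound of Feldman and Xiao [11] for pure DP already holds against adversaries of degree $O(d)$.

**Thresholds.** Let $N=2^L$. The class $\mathrm{Thr}_L$ on $\{0,\dots,N-1\}$ consists of $c_0,\dots,c_N$, where $c_t(x)=1$ exactly when $x<t$. Its Littlestone dimension is $L$, and it shows that Theorem 4 is tight.

**Theorem 5 (Thresholds).** *For $L\ge12$, $2\le k\le L$ and $0<\epsilon\le1$,*
$$n_k(\mathrm{Thr}_L,\epsilon)=\Theta\Big(\frac k\epsilon\log\frac{2L}k\Big),$$
*with absolute implied constants. The upper bound holds with strong privacy.*

| Adversary | Examples | Source |
|---|---|---|
| One prediction | $\Theta(1)$ | [10] |
| Linear | $\widetilde\Theta(\log^*N)$ | Theorems 1 and 2, with the learner of [8] |
| Quadratic | $\Theta(\log\log N)$ | Theorem 5 |
| Degree $2\le k\le L$ | $\Theta(k\log(2L/k))$ | Theorem 5 |
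| Unrestricted | $\Theta(\log N)$ | [11, 13] |

*Table 1: Sample complexity of thresholds on $N=2^L$ points, at order $\infty$ and constant $\epsilon$.*

**Proof Ingredient: Purification for Polynomials.** Mixing with the uniform distribution purifies a mechanism when $\delta$ is small compared with the inverse size of its range [3]. For polynomial adversaries, the size of the range can be replaced by a much smaller quantity.

Say that a distribution $\nu$ on $\Omega$ *$K$-dominates* a set $F\subseteq\Omega$ *in degree $k$* if $|p(f)|\le K\,\mathbb E_\nu|p|$ for all $f\in F$ and $p\in\mathit{poly}_k$.

**Lemma 3.** *Let $\mathcal X$ be finite, let $\epsilon,\tau\in(0,1]$, and let $\nu$ $K$-dominate $F$ in degree $k$. If $M$ has outputs in $F$ and is $(\epsilon,\frac{\tau\epsilon}{2K})$-DP, then $(1-\tau)M+\tau\nu$ is strongly $\epsilon$-private against $\mathit{poly}_k$.*

**Lemma 4.** *For $1\le k\le L$, some distribution $(72L/k)^{2k}$-dominates $\mathrm{Thr}_L$ in degree $k$.*

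## 6 Partial Concept Classes

Theorems 1 and 2 might suggest that learning against linear adversaries is just approximately private learning in another form. We show that it is strictly more powerful in general.

**Problem Setting.** A *partial* concept may be undefined at some points, and the learner need only succeed on distributions supported where the target is defined [2].

Fix a family of $3$-regular graphs with edge expansion bounded below. Given $D\ge3$, let $\rho=D^2$ and take a graph $(V,E)$ from the family with $|V|\ge D\,2^{\rho+1}$. The class $\mathcal C_D$ has domain $V^D$ and one concept for each tuple of edges $a\in E^D$:
$$c_a(x)=\begin{cases}+1&\text{if }x_j\in a_j\text{ for every }j,\\-1&\text{if }\operatorname{dist}(x_j,a_j)\ge\rho\text{ for some }j,\\\text{undefined}&\text{otherwise.}\end{cases}$$

**Our Result.** These classes separate the two notions. The proof is in Appendix D.

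**Theorem 6 (Separation from Approximate Privacy).**

1. *For all $\epsilon,\beta\in(0,1]$ and $D\ge3/\beta$, the class $\mathcal C_D$ has a learner with error $\beta$ that is strongly $\epsilon$-private against $\mathit{lin}$ and uses $O(\beta^{-4}\epsilon^{-2})$ examples.*
2. *A $(1,\frac1{10n})$-DP learner for $\mathcal C_D$ with error $1/4$ needs $n=\Omega(\log D)$ examples.*

Partial classes that are online learnable but not learnable with approximate DP were constructed in [17] from cliques in random graphs. The new feature here is the first part. Bounded degree makes our learner insensitive to one example in the factorization norm $\gamma_2$, which suffices against linear adversaries by Grothendieck's inequality. Expansion gives the lower bound.

## 7 Conclusion

We have determined which concept classes are learnable under capacity bounded privacy with polynomial adversaries. Degree one gives the classes learnable with approximate privacy, and every higher degree gives those learnable with pure privacy. Above degree one, the benefit of bounded capacity lies in the sample complexity, where it can be exponential.

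Two questions remain open. One is whether, for total classes, the sample complexities under linear adversaries and under approximate DP are polynomially related. The other is which partial classes are learnable against linear adversaries.

## A Restricted Divergences

In [7], the restricted $f$-divergence is $\sup_{p\in\mathcal H}\mathbb E_P\,p-\mathbb E_Q f^*(p)$. For KL, $f^*(s)=e^{s-1}$, and optimizing the constant term of $p$ gives $\sup_p\mathbb E_P\,p-\log\mathbb E_Q e^p$.

For $1<\alpha<\infty$, the restricted $\alpha$-divergence $\mathcal D^{\mathcal H}_\alpha$ uses $f^*(s)=\frac1\alpha((\alpha-1)|s|)^{\alpha'}+\frac1{\alpha(\alpha-1)}$. Optimizing over scalar multiples of $p$ gives
$$1+\alpha(\alpha-1)\,\mathcal D_\alpha^{\mathcal H}(P,Q)=\sup_{p\in\mathcal H}\bigg(\frac{|\mathbb E_P\,p|}{\|p\|_{L^{\alpha'}(Q)}}\bigg)^{\alpha}.$$
The restricted Rényi divergence is $\frac1{\alpha-1}$ times the logarithm of this quantity. Bounding these divergences by $\epsilon$ gives Definition 1.

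**Proof (of Lemma 1).** Let $W$ be a witness for $P=M(S')$ and $Q=M(S)$. By Jensen's inequality, $|\mathbb E_P\,p|^{\alpha'}\le\mathbb E_W|p|^{\alpha'}\le e^\epsilon\,\mathbb E_Q|p|^{\alpha'}$. Likewise, $\mathbb E_P\,p\le\log\mathbb E_We^p\le\epsilon+\log\mathbb E_Qe^p$. ∎

**Proof (of Lemma 2).** Let $t=\mathbb E_Q|p|$. For $\alpha>1$,
$$|\mathbb E_P\,p|\le(e^\epsilon t)^{1/\alpha'}\le\eta+e^\epsilon\eta^{1-\alpha'}t.$$
The last step follows by considering whether $e^\epsilon t\le\eta^{\alpha'}$.

For $\alpha=1$, apply the definition to $\pm\lambda p$ with $\lambda=\epsilon/\eta$. This gives
$$\lambda|\mathbb E_P\,p|\le\epsilon+\mathbb E_Q\big(e^{\lambda|p|}-1\big)\le\epsilon+\lambda e^\lambda t,$$
so we may take $K(\eta)=e^{\epsilon/\eta}$. ∎

## B Learnability

### B.1 Removing $\delta$

Fix a default entry, and let $S^i$ be $S$ with its $i$-th entry replaced by the default. The next lemma takes a minimum over deletions, a device also used in [9].

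**Lemma 5 (Trimming).** *If $M$ is $(\epsilon,\delta)$-DP and $n\delta<1$, then there are measures $T_S$ of mass $1-n\delta$ with $T_S\le M(S)$ and $T_S\le e^\epsilon M(S^i)$ for every $i$.*

**Proof.** Take the minimum of the measures $M(S),e^\epsilon M(S^1),\dots,e^\epsilon M(S^n)$. It falls short of $M(S)$ by at most $\sum_i(M(S)-e^\epsilon M(S^i))_+$, which has mass at most $n\delta$. Scale it down to mass exactly $1-n\delta$. ∎

**Proof (of Theorem 1).** If $\delta=0$, take $M'=M$. If $23n\delta\ge\epsilon$, take a constant mechanism. Otherwise, let $\tau=22n\delta/\epsilon$ and $P_S=T_S/(1-n\delta)$, and define
$$E_S=e^{2\epsilon}\big(M(S)-T_S\big)+\sum_{i=1}^n\big(e^\epsilon M(S^i)-e^{2\epsilon}M(S)\big)_+.$$
The mass of $E_S$ is positive and at most $(e^2+e)n\delta\le11n\delta$. If $S'$ differs from $S$ only in entry $i$, then $(S')^i=S^i$, so
$$T_{S'}\le e^\epsilon M(S^i)\le e^{2\epsilon}T_S+E_S.\tag{1}$$
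The right side is the same for all neighbors $S'$.

Let $\nu_S$ be the law of $\sigma h$, where $h$ is drawn from the normalization of $E_S$ and $\sigma$ is an independent uniform sign. Then $E_S\le22n\delta\,\nu_S$. Since $1-n\delta\ge\frac12$, inequality (1) gives $P_{S'}\le e^{2\epsilon}P_S+2\epsilon\tau\,\nu_S$. Set
$$M'(S)=(1-\tau)P_S+\tau\nu_S,\qquad W=(1-\tau)P_{S'}+\tau\nu_S.$$
Then
$$W\le e^{2\epsilon}(1-\tau)P_S+(1+2\epsilon)\tau\nu_S\le e^{2\epsilon}M'(S).$$
Each prediction has mean zero under both $\nu_S$ and $\nu_{S'}$. Hence $W$ and $M'(S')$ agree on $\mathit{lin}$, and $W$ is a witness.

Finally, $P_S$ and $M(S)$ are both at least $T_S$. Therefore $\mathrm{TV}(M'(S),M(S))\le\tau+n\delta\le23n\delta/\epsilon$. ∎

### B.2 Linear Adversaries

**Proof (of Theorem 2, part 1).** By [18, Theorem 1], the class has an $(\epsilon/2,\delta)$-DP learner with error $\beta/2$ on $n=O\big(\frac d{\beta\epsilon}\log\frac{2d}{\beta\epsilon\delta}\big)$ examples. Take $\delta=(\beta\epsilon/2d)^C$ for a large absolute constant $C$, so that $46n\delta/\epsilon\le\beta/2$. Now apply Theorem 1. ∎

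For the lower bound we use three known facts. The first two are stated in [1].

- *Shelah and Hodges.* A class of Littlestone dimension at least $d$ contains $N=\lfloor\log_2d\rfloor$ thresholds. That is, there are $N$ ordered points on which each nonempty initial segment is the positive set of some concept.
- *Erdős and Rado.* Let $v>r\ge2$, $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{i+1}(x)=2^{\mathrm{twr}_i(x)}$. If $N\ge\mathrm{twr}_r(3vq\log_2q)$, then every $q$-coloring of the $r$-subsets of an $N$-set has a monochromatic set of size $v$.
- *Hilbert's inequality.* The $m\times m$ matrix with zero diagonal and other entries $1/(s-t)$ has operator norm at most $\pi$.

**Proof (of Theorem 2, part 2).** Let $M$ be such a learner on $n$ examples, and put $\mu_S(x)=\mathbb E_{h\sim M(S)}h(x)$. Let $K=K(\frac1{64n})\ge1$ be as in Lemma 2. Let $m$ be least with
$$H:=\sum_{j=1}^m\frac1j>32\pi nK,$$
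and let $v=2m+8(n+1)^2$. Then $v\le\exp\exp(O_{\alpha,\epsilon}(n))$.

*Step 1: a homogeneous set.* Split $[-1,1]$ into $32n$ equal intervals. Color each $(n+1)$-subset of the $N$ threshold points as follows. For every ordering $(x_1,\dots,x_n,x)$ of the subset and every $y\in\{-1,1\}^n$, record the interval containing $\mu_S(x)$, where $S=((x_i,y_i))_i$. This uses at most $q=(32n)^{2^n(n+1)!}$ colors.

We show that there is no monochromatic set of size $v$. It follows that $N<\mathrm{twr}_{n+1}(3vq\log_2q)$, and so $\log^*d\le n+O_{\alpha,\epsilon}(1+\log^*n)$, as required. In particular, $d$ is finite. Suppose, then, that $Y$ is such a set.

*Step 2: a jump.* We claim that some sample $S$ with distinct points in $Y$ has $\mu_S(x)-\mu_S(x')\ge\frac12$ for two points $x,x'\in Y$ outside $S$.

Otherwise, each such $\mu_S$ is within $\frac14$ of a constant $b_S\in[-1,1]$ on the rest of $Y$. Put $b_S=0$ for samples with repeated points. Take the uniform distribution on $Y$ and a threshold $c$ that splits $Y$ evenly, so that $\mathbb E[b_Sc(x)]=0$. The sample and test points fail to be distinct with probability at most $(n+1)^2/(2v)\le\frac1{16}$. Hence $\mathbb E[\mu_S(x)c(x)]\le\frac14+\frac2{16}<\frac12$, which contradicts error $\frac14$.

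Fix the labels and the order pattern of the sample just found. By homogeneity there are numbers $a_0,\dots,a_n$ with the following property. For every sample $S$ in $Y$ with these labels and this pattern, and every other point $x\in Y$ lying above exactly $i$ sample points,
$$|\mu_S(x)-a_i|\le\frac1{32n}.$$
By the claim, $|a_i-a_{i-1}|\ge\frac1{4n}$ for some $i$.

Place the $i-1$ smallest sample points at the bottom of $Y$ and the $n-i$ largest at the top. Choose $u_1<\dots<u_m$ in $Y$ between the two groups, and let $S_t$ be the sample whose remaining point is $u_t$. The samples $S_t$ are pairwise neighbors. For $t<s$, the differences
$$\mu_{S_t}(u_s)-\mu_{S_s}(u_t)$$
are within $\frac1{16n}$ of $a_i-a_{i-1}$. So they all have the same sign and have magnitude at least $\frac1{8n}$.

*Step 3: the linear attack.* Define
$$p_t(h)=\frac1{2H}\sum_{s\ne t}\frac{h(u_s)}{s-t},\qquad t=1,\dots,m.$$
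Then $|p_t|\le1$. By Hilbert's inequality and Cauchy–Schwarz, $\frac1m\sum_t|p_t(h)|\le\frac\pi{2H}$ for every $h$. Applying Lemma 2 with $S=S_1$ and $S'=S_t$ gives
$$\Big|\frac1m\sum_t\mathbb E_{M(S_t)}\,p_t\Big|\le\frac1{64n}+\frac{K\pi}{2H}<\frac1{32n}.$$
On the other hand, $\sum_{t<s}\frac1{s-t}=m(H-1)$ and $H\ge2$. So the same quantity equals
$$\frac1{2Hm}\Big|\sum_{t<s}\frac{\mu_{S_t}(u_s)-\mu_{S_s}(u_t)}{s-t}\Big|\ge\frac{H-1}{2H}\cdot\frac1{8n}\ge\frac1{32n}.$$
This is a contradiction. ∎

### B.3 Higher Degrees

**Proof (of Theorem 3).** A pure DP learner is strongly private against every class, with witness $M(S')$. For the converse, let $M$ have error $\frac14$ and be $(\alpha,\epsilon)$-private against $\mathit{poly}_2$. Fix a dataset $S_0$ and let $\nu=M(S_0)$.

Suppose $p\in\mathit{poly}_2$ takes values in $[0,1]$ and $\mathbb E_{M(S')}\,p\ge t>0$. Lemma 2 with $\eta=t/2$ gives $\mathbb E_{M(S)}\,p\ge t/(2K(t/2))$ for every neighbor $S$ of $S'$. Iterating $n$ times yields a number $\gamma>0$, depending only on $n,\alpha,\epsilon$, such that
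$$\mathbb E_{M(S)}\,p\ge\tfrac14\text{ for some }S\quad\Longrightarrow\quad\mathbb E_\nu\,p\ge\gamma^2.$$

Take $c\in\mathcal C$ and a finitely supported distribution $\mathcal D$, and let $p(h)=(\mathbb E_{x\sim\mathcal D}\,c(x)h(x))^2$. By accuracy and Jensen's inequality, the mean of $p$ over the sample and the output is at least $\frac14$. Hence $\mathbb E_\nu\,p\ge\gamma^2$.

Regard $v_x:h\mapsto h(x)$ as a unit vector in $L^2(\nu)$. We have shown that every convex combination of the vectors $c(x)v_x$ has norm at least $\gamma$. Let $w_c$ be the unit vector in the direction of the point of their closed convex hull nearest to the origin. Then
$$c(x)\langle w_c,v_x\rangle\ge\gamma\qquad\text{for all }c\in\mathcal C,\ x\in\mathcal X.$$

A positive margin is known to allow pure private learning [19], and we include a short argument. Draw independent standard Gaussian processes $g_1,\dots,g_r$ indexed by $L^2(\nu)$, with $r$ odd. List the $2^r$ classifiers
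$$x\mapsto\operatorname{maj}_i\big(s_i\operatorname{sign}g_i(v_x)\big),\qquad s\in\{-1,1\}^r.$$
For $s_i=\operatorname{sign}g_i(w_c)$, each vote equals $c(x)$ with probability at least $1-\frac{\arccos\gamma}\pi\ge\frac12+\frac\gamma\pi$. By Hoeffding's inequality, the best classifier in the list has expected error at most $e^{-2r\gamma^2/\pi^2}$ under any distribution. The list is finite and independent of the data, so the exponential mechanism selects a nearly best member with pure DP [13]. Taking $r$ and then the sample size large enough achieves any desired error and privacy parameter. ∎

## C Sample Complexity

### C.1 Lower Bound

**Proof (of Theorem 4).** Let $M$ be such a learner on $n$ examples, and let $\nu=M(S_0)$ for a fixed $S_0$. For nonnegative $p\in\mathit{poly}_k$, applying Definition 1 $n$ times gives $\mathbb E_{M(S)}\,p\le e^{\epsilon n}\,\mathbb E_\nu\,p$ for every $S$.

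Take a Littlestone tree of depth $d$. For a branch $\sigma\in\{-1,1\}^d$ with points $x_1,\dots,x_d$, let
$$q_\sigma(h)=\frac1d\sum_{i=1}^d\sigma_ih(x_i).$$
Run $M$ on the uniform distribution over the labeled points of this branch. Accuracy gives $\mathbb E\,q_\sigma\ge\frac12$, so $4^{-r}\le e^{\epsilon n}\,\mathbb E_\nu\,q_\sigma^{2r}$.

The point $x_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. So for fixed $h$ and uniform $\sigma$, the terms $\sigma_ih(x_i)$ are independent uniform signs, and
$$\mathbb E_\sigma\,q_\sigma(h)^{2r}\le\frac{(2r-1)!!}{d^r}\le\Big(\frac rd\Big)^r.$$
Averaging over $\sigma$ gives $e^{\epsilon n}\ge(d/4r)^r$. ∎

### C.2 Purification

**Proof (of Lemma 3).** Let $P=M(S')$, $Q=M(S)$ and $\delta=\tau\epsilon/(2K)$. The measure $\min(P,e^\epsilon Q)$ has mass at least $1-\delta$. Extend it to a probability measure $\tilde P\le e^\epsilon Q$. Then $\|P-\tilde P\|_1\le2\delta$, and both measures are supported on $F$. So for $p\in\mathit{poly}_k$,
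$$|\mathbb E_P\,p-\mathbb E_{\tilde P}\,p|\le2\delta K\,\mathbb E_\nu|p|=\tau\epsilon\,\mathbb E_\nu|p|.$$
By the Hahn–Banach theorem, there is a function $g$ with $|g|\le\tau\epsilon$ such that $\mathbb E_P\,p-\mathbb E_{\tilde P}\,p=\mathbb E_\nu[gp]$ on $\mathit{poly}_k$. Taking $p=1$ shows that $\mathbb E_\nu g=0$. Therefore
$$W=(1-\tau)\tilde P+\big(\tau+(1-\tau)g\big)\nu$$
is a probability measure. It agrees with $(1-\tau)P+\tau\nu$ on $\mathit{poly}_k$, and it is at most $e^\epsilon((1-\tau)Q+\tau\nu)$. ∎

**Proof (of Lemma 4).** We identify a classifier with its positive set. Let $B=\sum_{j\le k}\binom Lj\le(eL/k)^k$. A dyadic interval of *depth* $\ell$ has length $2^{L-\ell}$. Define a distribution $\nu_0$ by the following procedure.

1. Choose $\Lambda$ uniformly among the $B$ subsets of $\{1,\dots,L\}$ of size at most $k$.
2. Mark each dyadic interval with depth in $\Lambda$ independently with probability $\frac12$. Call the maximal marked intervals *cells*. They are disjoint.
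3. Choose $\theta$ uniformly from the values $\theta_j=\frac{k+j}{2k}$, $0\le j\le k$. Keep each cell independently with probability $\theta$, and output the union of the kept cells.

Fix $p\in\mathit{poly}_k$ and $t<N$. Let $I_\ell$ be the sibling of the depth-$\ell$ dyadic interval containing $t$. Then $c_t$ is the disjoint union of the $I_\ell$ over the positions $\ell$ at which the binary expansion of $t$ has a one.

*Reduction to $k$ intervals.* For a set $J$ of these positions, let $A_J=\bigcup_{\ell\in J}I_\ell$. The value $p(A_J)$ is a multilinear polynomial of degree at most $k$ in the indicator vector of $J$. It has at most $B$ monomials. By Möbius inversion, each coefficient is a signed sum of at most $2^k$ values $p(A_J)$ with $|J|\le k$. So some $J$ with $|J|\le k$ satisfies
$$|p(c_t)|\le2^kB\,|p(A_J)|.\tag{2}$$

*Extrapolation.* With probability at least $4^{-k}/B$, we have $\Lambda=J$, every $I_\ell$ with $\ell\in J$ is marked, and no interval containing $t$ is marked. Fix such an outcome of steps 1 and 2. Every proper ancestor of $I_\ell$ contains $t$, so each $I_\ell$ with $\ell\in J$ is a cell.

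Let $G(\theta)$ be the expectation of $p$ when these cells are kept and each other cell is kept with probability $\theta$. Since $p$ has degree at most $k$ in the indicators of the cells, $G$ is a polynomial of degree at most $k$. Also $G(0)=p(A_J)$. The Lagrange coefficients for evaluating $G(0)$ from the values $G(\theta_j)$ have magnitude
$$\prod_{i\ne j}\frac{k+i}{|i-j|}\le\frac{(2k)^k}{j!\,(k-j)!}\le(4e)^k.$$
Given $\theta=\theta_j$, step 3 keeps all the cells $I_\ell$, $\ell\in J$, with probability at least $2^{-k}$. Hence
$$|p(A_J)|\le(4e)^k\sum_j|G(\theta_j)|\le(8e)^k(k+1)\,\mathbb E\big[\,|p|\ \big|\ \text{steps 1 and 2}\big].$$
Averaging over these outcomes gives $|p(A_J)|\le(32e)^k(k+1)B\,\mathbb E_{\nu_0}|p|$. Combining this with (2),
$$|p(c_t)|\le(128e)^kB^2\,\mathbb E_{\nu_0}|p|.$$
To cover $c_N$ as well, mix $\nu_0$ equally with the point mass at $c_N$. The resulting constant is at most $2(128e)^kB^2\le(72L/k)^{2k}$. ∎

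### C.3 Thresholds

We use the learner of Beimel, Nissim and Stemmer [5], stopped after one level of recursion. We recall its analysis because the dependence on $\delta$ matters here.

**Lemma 6 ([5]).** *For $0<\delta\le\frac12$, the class $\mathrm{Thr}_L$ has a $(1,\delta)$-DP learner with error $\frac18$ that always outputs a threshold and uses $O(\log(2L/\delta))$ examples.*

**Proof.** Let $m=n/100$, and let $q(t)$ be the number of mistakes of $c_t$ on the sample. For $0\le j\le L$, let $w_j$ be the minimum, over runs of $2^j$ consecutive thresholds, of the maximum of $q$ on the run. Put $w_{L+1}=n$. All these quantities have sensitivity at most one. On a realizable sample, $w_0=0$, and the sublevel sets of $q$ are intervals containing the target.

The learner has three steps. Each receives a constant share of the privacy budget and succeeds with probability $0.99$ once $n\ge C\log(2L/\delta)$.

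First, apply the exponential mechanism to the loss $\max(w_j-2m,\,2m-w_{j+1})$, whose minimum is at most zero. This finds $j$ with $w_j\le3m$ and $w_{j+1}\ge m$.

Second, the interval $\{q<m\}$ now has at most $2^{j+1}$ elements. Consider two partitions into blocks of length $2^{j+2}$, offset by $2^{j+1}$. In one of them this interval lies within a single block. The minimum of $q$ is zero on that block and at least $m$ on every other block. For each partition, release the best block if a Laplace-noised test confirms a lead of $m/2$. This is the standard propose-test-release step, and the only one that uses $\delta$.

Third, the interval $\{q\le3m\}$ contains the target and has at least $2^j$ elements. So it contains a multiple of $2^j$ within distance $2^j$ of a released block. There are $O(1)$ such multiples, and the exponential mechanism finds one with $q\le4m$. If no block was released, output $c_0$.

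Uniform convergence for thresholds gives the error bound. ∎

**Proof (of Theorem 5).** For the lower bound, apply Theorem 4 with $d=L$ and $r=\min(\lfloor k/2\rfloor,\lfloor L/12\rfloor)$. Then $r\ge k/24$ and $L/(4r)\ge\max(3,L/(2k))$.

For the upper bound, let $K=(72L/k)^{2k}$ and take the learner of Lemma 6 with $\delta=1/(8K)$. It uses $n_0=O(k\log(2L/k))$ examples. Run it on a random subsample of size $n_0$ from $\lceil2n_0/\epsilon\rceil$ examples. Subsampling at rate $s$ turns $(1,\delta)$-DP into $(2s,s\delta)$-DP, so the result is $(\epsilon,\frac\epsilon{16K})$-DP. Lemmas 3 and 4 with $\tau=\frac18$ now give strong $\epsilon$-privacy against $\mathit{poly}_k$, with error at most $\frac18+\frac18$. ∎

## D Partial Concept Classes

### D.1 The Learner

For a real matrix $A$, the norm $\gamma_2(A)$ is the least value of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over factorizations $A_{ij}=\langle u_i,v_j\rangle$. The following properties are immediate from the definition.

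- It is submultiplicative under tensor products, and is unchanged by repeating rows or adding zero rows.
- For a single row, it is the largest absolute entry.
- Stacking $r$ matrices of norm at most $s$ gives norm at most $s\sqrt r$.

We also use Grothendieck's inequality in the following form (see [16]). If $\gamma_2(A)\le s$, then there are random sign vectors $(\sigma,h)$ with $A_{ij}=2s\,\mathbb E[\sigma_ih_j]$. We may assume that $(\sigma,h)$ and $(-\sigma,-h)$ have the same law.

**Proof (of Theorem 6, part 1).** Let $\phi(v,w)=(1-\operatorname{dist}(v,w)/\rho)_+$. For $z,z'\in V^D$, define
$$f_{z,z'}(x)=\begin{cases}\prod_j\phi(z'_j,x_j)&\text{if }\operatorname{dist}(z_j,z'_j)\le1\text{ for all }j,\\0&\text{otherwise.}\end{cases}$$
We regard a family of functions as a matrix whose columns are indexed by $x$.

*Factorization bounds.* For fixed $z'$, the family $\{f_{z,z'}\}_z$ has only one distinct nonzero row, so its norm is at most $1$.

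For fixed $z$, the nonzero rows of $\{f_{z,z'}\}_{z'}$ form a tensor product of $D$ matrices. The $j$-th factor has the four rows $\phi(v,\cdot)$, where $v$ is $z_j$ or one of its neighbors. Each row is within $1/\rho$ of $\phi(z_j,\cdot)$ in every entry, so the factor has norm at most $1+2/\rho$. The whole family therefore has norm at most $(1+2/D^2)^D\le2$.

*The predictor.* Split the sample into $m$ blocks of size $b$. For a block $B$, let $f_B=f_{z,z'}$, where $z$ and $z'$ are its first two positively labeled entries. If it has fewer than two, let $f_B=0$. Put
$$\mu_S=\frac2m\sum_Bf_B-1,$$
and let $\Pi_S$ be the distribution on classifiers with independent predictions of means $\mu_S(x)$.

Suppose $S$ is labeled by $c_a$. Every $f_B$ vanishes on the negative points of $c_a$. If $B$ has two positive entries, then $f_B\ge(1-1/\rho)^D\ge1-1/D$ on the positive points. By exchangeability, the probability that the test point is positive while $B$ has fewer than two positive entries is at most $2/(b+1)$. So $\Pi_S$ has error at most $1/D+2/(b+1)$.

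*Privacy.* Now let $S$ be arbitrary. If $B'$ differs from $B$ in one entry, then $f_{B'}$ is zero or equals some $f_{z,z'}$ in which $z$ or $z'$ is a point of $B$. These functions lie in $2b$ of the families above, so $\{f_{B'}-f_B\}_{B'}$ has norm at most $2\sqrt{2b}+1$. Stacking over the $m$ blocks gives
$$\gamma_2\big(\{\mu_{S'}-\mu_S\}_{S'\text{ a neighbor of }S}\big)\le s:=8\sqrt{b/m}.$$

Grothendieck's inequality gives random signs with $\mu_{S'}(x)-\mu_S(x)=2s\,\mathbb E[\sigma_{S'}h(x)]$. Let $\nu_S$ be the law of $h$, and let $g_{S'}(h)=\mathbb E[\sigma_{S'}\mid h]$. By symmetry, $g_{S'}$ and all predictions have mean zero under $\nu_S$. The learner is
$$M(S)=(1-\tau)\Pi_S+\tau\nu_S.$$
If $2s\le\tau\epsilon$, then
$$W=(1-\tau)\Pi_S+\big(\tau+2s(1-\tau)g_{S'}\big)\nu_S$$
is a probability measure with $W\le e^\epsilon M(S)$. Its mean prediction is $(1-\tau)\mu_{S'}$, which is also that of $M(S')$. So $W$ is a witness.

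Take $\tau=\beta/3$, $b=\lceil6/\beta\rceil$ and $m=\lceil256b/(\tau\epsilon)^2\rceil$. The error is at most $\tau+1/D+2/(b+1)\le\beta$, and $bm=O(\beta^{-4}\epsilon^{-2})$. ∎

### D.2 The Lower Bound

Edge expansion gives the following inequality [15]. There is a constant $C_0$, independent of the graph in the family, such that every map $F$ from $V$ to $\ell_1$ satisfies
$$\mathbb E_{v,w\in V}\|F(v)-F(w)\|_1\le C_0\,\mathbb E_{\{v,w\}\in E}\|F(v)-F(w)\|_1.\tag{3}$$

**Proof (of Theorem 6, part 2).** For $a\in E^D$, generate an example as follows. Draw $u$ uniformly from $\prod_ja_j$. With probability $\frac12$, output $(u,+1)$. Otherwise output $(u^{(j)},-1)$, where $j$ is uniform and $u^{(j)}$ is $u$ with coordinate $j$ replaced by a uniform vertex.

At most $2^{\rho+1}\le|V|/D$ vertices lie at distance less than $\rho$ from an edge. So this distribution is within total variation $1/D$ of one labeled by $c_a$, and the learner's error on it is at most $\frac14+\frac{n+1}D$.

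Let $U$ be the $n\times D$ array whose rows are the points $u$ behind the $n$ examples. Generating the examples from $U$ and running the learner defines a $(1,\delta)$-DP mechanism $\tilde M(U)$, with $\delta=\frac1{10n}$. This mechanism does not depend on $a$. Let $T_U$ be its trimming from Lemma 5, and let $T_a=\mathbb E[T_U\mid a]$. Define
$$A_{a,j}(h)=\tfrac12\,\mathbb E\big[h(u)-h(u^{(j)})\big]\in[-1,1].$$
The average of $A_{a,j}(h)$ over $j$ is one minus twice the error of $h$. Trimming removes mass $\frac1{10}$, so
$$\frac1D\sum_j\int A_{a,j}\,dT_a\ge\frac25-\frac{2(n+1)}D.\tag{4}$$

*Step 1: a typical column has little influence.* For $y\in V^n$, let $F_{a,j}(y)$ be the expectation of $T_U$ when column $j$ is set to $y$ and the other columns are drawn according to $a$. The function $F_{a,j}$ does not depend on $a_j$. Let $\Delta_j(a)$ be the $\ell_1$ diameter of its values on the cube $a_j^n$.

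Fix $a$, a classifier $h$, and all rows of $U$ except row $i$. As a function of the $D$ independent bits of row $i$, the number $T_U(h)$ lies in $[0,e\tilde M(U^i)(h)]$, and the upper endpoint does not depend on that row. Let $\partial_j(h)$ be the difference between its two conditional expectations given bit $j$. By Bessel's inequality,
$$\sum_j\big(\partial_j(h)/2\big)^2\le\operatorname{Var}T_U(h)\le\big(e\tilde M(U^i)(h)/2\big)^2.$$
Applying Cauchy–Schwarz and summing over $h$ gives $\sum_j\|\partial_j\|_1\le e\sqrt D$. Now average over the other rows and use convexity of the norm:
$$\sum_j\mathbb E_{y\in a_j^n}\big\|F_{a,j}(y)-F_{a,j}(y^{\oplus i})\big\|_1\le e\sqrt D.$$
Here $y^{\oplus i}$ is $y$ with entry $i$ moved to the other endpoint of $a_j$.

The diameter $\Delta_j(a)$ is at most the sum of the differences along all edges of the cube. There are $2^{n-1}$ edges in each of the $n$ directions, so
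$$\sum_j\Delta_j(a)\le e\,n\,2^{n-1}\sqrt D.\tag{5}$$

*Step 2: expansion.* Let $a$ be uniform in $E^D$. Fix $j$ and all the edges other than $a_j$, and put $\bar F=\mathbb E_{v\in V}F_{a,j}(v,\dots,v)$.

The measure $T_a$ is the average of $F_{a,j}$ over $a_j^n$. It is therefore within $\Delta_j(a)$ of $F_{a,j}(v,\dots,v)$ for either endpoint $v$ of $a_j$. Since the graph is regular, a random endpoint of a uniform edge is a uniform vertex. Applying (3) to $v\mapsto F_{a,j}(v,\dots,v)$ gives
$$\mathbb E_{a_j}\|T_a-\bar F\|_1\le(1+C_0)\,\mathbb E_{a_j}\Delta_j(a).$$

For uniform $a_j$, the points $u$ and $u^{(j)}$ have the same law, so $\mathbb E_{a_j}A_{a,j}(h)=0$ for every $h$. As $\bar F$ does not depend on $a_j$,
$$\mathbb E_{a_j}\int A_{a,j}\,dT_a=\mathbb E_{a_j}\int A_{a,j}\,d(T_a-\bar F)\le(1+C_0)\,\mathbb E_{a_j}\Delta_j(a).$$
Averaging over the other edges and over $j$, and using (4) and (5), we obtain
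$$\frac25-\frac{2(n+1)}D\le\frac{(1+C_0)\,e\,n\,2^{n-1}}{\sqrt D}.$$
Hence $n=\Omega(\log D)$. ∎
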